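# A Tight Bound on the Suboptimality of Reusing Subproblems, and the Cost of Beating It

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has learned to leave a room can reuse that policy in any task containing the room, at some loss in value. Bowling and Veloso bounded this loss in goal state Markov decision processes (MDPs) using the values on the room's boundary. We ask how much more can be guaranteed by studying the room's interior in advance, for subproblems whose goal is the entire boundary. We first combine boundary values with one precomputed number, the worst-case Bellman error. The resulting bound improves on both the boundary bound and the Bellman bound. It is tight for all values of its parameters that allow a positive error. We then show that beating it by any constant is expensive, even if this is required only when reuse loses nothing. The stored information must be exponential in the number of exits. Under the Strong Exponential Time Hypothesis (SETH), after polynomial preprocessing, each task still requires time nearly linear in the size of the subproblem. Finally, for discount factors near one, certifying a better guarantee for all tasks at once is NP-hard, even for subproblems that are nearly lossless in all of them.

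## 1 Introduction

Large decision problems are often solved in pieces, and the solution to one piece can be stored for later tasks [Hauskrecht *et al.*, 1998; Parr, 1998]. A stored solution was chosen without knowledge of those tasks, so the agent needs a guarantee on what it loses. The guarantee should also be cheap, since the purpose of reuse is to avoid working through the piece again.

Bowling and Veloso [1999] gave such a guarantee for subproblems whose goal is to reach the boundary of a region. If the boundary values are within a factor $\alpha$ of one another, reuse retains a fraction $\alpha\beta$ of the optimal value, where $\beta$ accounts for returns to the region. This bound uses almost nothing about the region's interior. An example attaining it would therefore leave the main question open, because a careful analysis of the interior might give a far better guarantee for most subproblems.

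In this paper we find the limit of such an analysis, in the worst case. One easily computed statistic of the interior improves $\alpha\beta$ to an explicit value $F$ (theorem 2). Any method that improves on $F$ by a constant, even just on tasks where reuse is optimal, needs storage exponential in the number of exits. Under SETH it also cannot combine polynomial preprocessing with truly sublinear time per task (theorem 3). For discount factors near one, improving on $F$ before the task is known is NP-hard (theorem 4). All the lower bounds come from one family of examples.

## 2 Markov Decision Processes

We work with finite *goal state MDPs* $\mathcal P=(S,A,T,G)$ with discount factor $\gamma\in(0,1)$. Entering $G$ from outside earns reward 1, goal states are absorbing, and there are no other rewards. The available actions may depend on the state. We fix an optimal policy $\pi^*$, with value function $V^*$. A policy $\pi$ is *$r$-optimal* if $V^\pi(s)\ge rV^*(s)$ at every state.

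A *setback* is a transition to a non-goal state of strictly smaller optimal value. The *stochasticity* of $\mathcal P$ is the largest probability, over all states, that $\pi^*$ has a setback in one step. This is Bowling and Veloso's parameter $\rho$.

We write
$$\phi(p)=\frac{\gamma p}{1-\gamma+\gamma p}$$
for the discounted probability of the first occurrence of an event that has probability $p$ at each step. It increases from $\phi(0)=0$ to $\phi(1)=\gamma$.

## 3 Subproblems

We use Bowling and Veloso's definitions, in the case where the subproblem's goal set is its whole boundary.

**Definition 1** *A* subproblem *$\mathcal S$ consists of a set of states $S'$, their transitions, and the set $B$ of states outside $S'$ that can be reached from $S'$ in one step. Neither $S'$ nor $B$ contains a goal state. We call $B$ the* boundary *and its members* exits.

A policy $\pi$ on $S'$ has an *exit vector* $x^\pi_s\in\mathbb R^B$ at each $s\in S'$. Its $b$-th entry is the discounted probability that $b$ is the first exit reached from $s$. The sum of its entries, $|x^\pi_s|$, is at most $\gamma$. A *solution* of $\mathcal S$ maximizes $|x_s^\pi|$ at every $s$. We fix a solution and write $x_s$ for its exit vector. We write $x_{s,a}$ for the exit vector of taking action $a$ once and then following the solution.

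**Definition 2** *Let $\pi^*_{\mathcal S}$ be optimal for $\mathcal P$ among the policies that follow the solution on $S'$. Let $V_{\mathcal S}$ be its value function, and let $M=\max_{b\in B}V_{\mathcal S}(b)$. For $\alpha\in(0,1)$, the boundary is* $\alpha$-equivalent *if $V_{\mathcal S}(b)\ge\alpha M$ for every exit $b$.*

Our guarantee holds whichever solution is stored. In our examples the solution is unique. The next definition gives the one statistic of the interior that we will use.

**Definition 3** *The* sensitivity *of $\mathcal S$ is*
$$\frac{1}{\gamma(1-\alpha)}\ \max_{s,a}\ \max_{v\in[\alpha,1]^B}\ (x_{s,a}-x_s)\cdot v .$$

This is the solution's worst-case Bellman error, normalized. It lies in $[0,1]$, because $(x_{s,a}-x_s)\cdot v\le|x_{s,a}|-\alpha|x_s|\le\gamma(1-\alpha)$. It can be computed in polynomial time from the subproblem alone, since the inner maximum is taken one coordinate at a time.

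**Definition 4** *The pair $(\mathcal P,\mathcal S)$ has* type *$(\alpha,\gamma,\rho,\lambda)$ if the discount factor is $\gamma$, the boundary is $\alpha$-equivalent, the stochasticity is at most $\rho$, and the sensitivity is at most $\lambda$. Here $\rho,\lambda\in[0,1]$. For a given type we write*
$$\tau=\phi(\rho),\qquad u=\phi(\lambda),\qquad \epsilon=\gamma\lambda(1-\alpha).$$

## 4 Examples

We describe a family of subproblems and a family of MDPs containing them. Fix a type with $0<\lambda<1$ and $\rho<1$. Let $d=1/Q$ for a large integer $Q$, and put $u_0=(1+d)u$. We take $d$ small enough that
$$u_0\le\gamma,\qquad \rho+d\le1,\qquad (1+d)(\alpha+d)<1,\qquad d\le\alpha(1-\tau)(1-u_0).\tag{1}$$

### 4.1 Menu Room Example

A *gamble* is a probability distribution on the exits, and a *menu* is a nonempty finite set of gambles. A list of menus defines a *menu room*. The room has one state for each menu and a waiting state $w$. There are two kinds of action.

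- At every state the agent may *wait*. With probability $\lambda_0$, where $\phi(\lambda_0)=u_0$, it moves to a uniformly random exit. Otherwise it moves to $w$.
- At a menu $C$ the agent may take any gamble $\mu\in C$. With probability $\lambda$ it moves to an exit drawn from $\mu$. Otherwise it moves to a uniformly random menu.

Always waiting has exit vector $u_0$ times the uniform distribution. Let $\bar v$ denote the mean of $v\in\mathbb R^B$. Since $(1-\gamma+\gamma\lambda)u=\gamma\lambda$, the advantage of taking one gamble before waiting is
$$\gamma\lambda\,\mu\cdot v+\gamma(1-\lambda)u_0\bar v-u_0\bar v=\gamma\lambda\big(\mu\cdot v-(1+d)\bar v\big).\tag{2}$$
This is negative for $v=\mathbf 1$, so always waiting is the unique solution. For $v\in[\alpha,1]^B$ it is at most $\gamma\lambda(1-\alpha)$, so the sensitivity is at most $\lambda$.

### 4.2 Good Exits Example

Let $Z\subset B$ be a nonempty set of *good* exits with $|Z|\le d|B|$. Put
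$$q=d(1-\gamma),\qquad \nu=\frac{q}{1-\gamma+\gamma\rho+\gamma q},\qquad \tau'=\frac{\gamma\rho}{1-\gamma+\gamma\rho+\gamma q},$$
$$\bar\alpha=\alpha+(1-\alpha)\frac{|Z|}{|B|},\qquad h=\frac{\nu}{1-\tau'u_0\bar\alpha},\qquad h^*=\frac{\nu}{1-\tau'u}.$$

The MDP $\mathcal P(Z)$ consists of a menu room, its exits, and a goal. Each exit has one action.

- A good exit leads to the goal with probability $q$ and to a uniformly random menu with probability $\rho$. Otherwise the agent stays where it is.
- Any other exit leads to the goal with probability $(1-\gamma)\alpha h/(1-\gamma\alpha h)$. Otherwise the agent stays where it is. This gives the exit the value $\alpha h$.

**Lemma 1** *In $\mathcal P(Z)$, the function $V_{\mathcal S}$ equals $h$ on $Z$, $\alpha h$ on the other exits, and $u_0\bar\alpha h$ in the room. Moreover:*

*(a) If every menu contains a gamble supported on $Z$, then $V^*(C)=uh^*$ at every menu $C$.*

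*(b) If every gamble has $\mu(Z)\le\alpha d$, then $\pi^*_{\mathcal S}$ is optimal.*

*In both cases the stochasticity is exactly $\rho$, and the pair has type $(\alpha,\gamma,\rho,\lambda)$.*

The proof is in appendix B. The stored policy, its values, the transitions outside the room, and the stochasticity are the same in the two cases. They differ only in actions that the stored policy never takes.

## 5 Bounding the Suboptimality

We first improve the known bounds. We then examine two ways of seeking a further improvement: preprocessing the subproblem so that each task can be checked quickly, and certifying it once for all tasks.

### 5.1 Bound Using Boundary Values and Bellman Error

The Bellman error of $V_{\mathcal S}$ is at most $\epsilon M$. The bound of Williams and Baird [1993] therefore gives $V^*-V_{\mathcal S}\le\epsilon M/(1-\gamma)$. The boundary bound is as follows.

**Theorem 1 (Bowling and Veloso)** *For a pair of type $(\alpha,\gamma,\rho,\lambda)$, the policy $\pi^*_{\mathcal S}$ is $\alpha\beta$-optimal, where $\beta=\frac{1-\sigma}{1-\alpha\sigma}$ and $\sigma=\phi(\rho)\phi(1)$.*

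Our bound replaces $\phi(1)$ by $\phi(\lambda)$.

**Theorem 2** *For a pair of type $(\alpha,\gamma,\rho,\lambda)$, the policy $\pi^*_{\mathcal S}$ is $F$-optimal and $V^*-V_{\mathcal S}\le LM$ at every state, where*
$$F=\alpha\,\frac{1-\tau u}{1-\alpha\tau u},\qquad L=\frac{(1-\alpha)u}{1-\tau u}.$$
*For every type with $\lambda>0$, neither constant can be improved.*

The inequalities are proved in appendix A. We have $F\ge\alpha\beta$, strictly when $\rho>0$ and $\lambda<1$. For $\lambda>0$ we also have
$$\frac1L=\frac{1-\gamma}{\epsilon}+\frac{1-\tau}{1-\alpha},$$
so $L$ is strictly smaller than the Bellman bound. Table 1 gives some values.

| Sensitivity $\lambda$ | Loss, $\epsilon/(1-\gamma)$ | Loss, $L$ | Optimality, $\alpha\beta$ | Optimality, $F$ |
|---|---|---|---|---|
| 0.5 | 9.90 | 1.79 | 0.29 | 0.31 |
| 0.1 | 1.98 | 1.04 | 0.29 | 0.41 |
| 0.01 | 0.20 | 0.18 | 0.29 | 0.69 |

Table 1: The bounds for $\alpha=0.8$, $\gamma=0.99$ and $\rho=0.1$. Losses are in units of $M$.

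**Results from the Examples.** In case (a) of lemma 1, every menu $C$ satisfies
$$\frac{V_{\mathcal S}(C)}{V^*(C)}=(1+d)\bar\alpha\,\frac{1-\tau'u}{1-\tau'u_0\bar\alpha},\qquad \frac{V^*(C)-V_{\mathcal S}(C)}{M}=u\,\frac{1-\tau'u_0\bar\alpha}{1-\tau'u}-u_0\bar\alpha.\tag{3}$$
Here $\alpha\le\bar\alpha\le\alpha+d$ and $\tau/(1+d)\le\tau'\le\tau$. As $d\to0$ the two quantities tend to $F$ and $L$, at a rate depending only on $\alpha$, $\tau$ and $u$. A room with a single gamble supported on $Z$ therefore proves the tightness claim. The cases $\rho=1$ and $\lambda=1$ follow by continuity, since a type only bounds these two parameters from above.

### 5.2 Bounds Using a Preprocessed Subproblem

Theorem 2 remembers one number about the interior. We now allow a method to remember anything it likes.

**Definition 5** *A* certifier *for a fixed type consists of two deterministic algorithms. The first reads a subproblem and writes a* summary. *The second has read-only random access to the summary and receives a* query *describing an MDP that forms a pair of this type with the subproblem. The query contains the transitions outside $S'$, the function $V_{\mathcal S}$, and the exact stochasticity. The output must be a number $r$ such that $\pi^*_{\mathcal S}$ is $r$-optimal.*

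*The certifier* beats $F$ by $\delta$ *if $r>F+\delta$ whenever $\pi^*_{\mathcal S}$ is in fact optimal.*

This is a weak requirement. The certifier need only improve slightly on theorem 2, and only when the true answer is 1.

**Theorem 3** *Fix a type with rational parameters and $\lambda>0$, and fix $\delta>0$. Consider any certifier that beats $F$ by $\delta$.*

*(a) For all large $k$, its summary of some subproblem with $k$ exits has at least $2^{ck}$ bits, where $c>0$ depends only on the type and $\delta$. This holds with no limit on computation.*

*(b) Assume SETH, and let $\zeta>0$. If the summary is computed in polynomial time, then queries cannot be answered in time $n^{1-\zeta}\ell^{O(1)}$. Here $n$ is the number of state-action pairs in the subproblem and $\ell$ is the length of the query.*

The proof is in appendix C. SETH is the hypothesis that for every $\eta>0$ there is a clause width at which satisfiability on $N$ variables cannot be decided in time $O((2-\eta)^N)$.

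The exponent in (b) is the best possible. One sweep through all $n$ state-action pairs checks the Bellman equations and so detects optimality. Under SETH, then, a slight improvement on $F$ costs almost as much as that sweep.

### 5.3 Bounds Computed in Advance

An agent might instead hope to prove, once, that a subproblem is safe in every task with an $\alpha$-equivalent boundary. The outcome would be a single number, so storage and query time would be no obstacle. The difficulty lies in computing that number.

**Theorem 4** *Fix rationals $\alpha,u\in(0,1)$, $\tau\in[0,1)$ and $\gamma_0\in(\max\{\tau,u\},1)$, and fix $\delta>0$. Let $K=2/(\alpha(1-u)^2)$. There is a polynomial-time algorithm that takes a Boolean formula and a rational $\gamma\in[\gamma_0,1)$ and outputs a subproblem $\mathcal S$ with the following properties, where $\rho$ and $\lambda$ are defined by $\phi(\rho)=\tau$ and $\phi(\lambda)=u$.*

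1. *If the formula is satisfiable, there is a pair $(\mathcal P,\mathcal S)$ of type $(\alpha,\gamma,\rho,\lambda)$ in which $\pi^*_{\mathcal S}$ is not $(F+\delta)$-optimal.*
2. *If it is unsatisfiable, $\pi^*_{\mathcal S}$ is $(1-K(1-\gamma))$-optimal in every goal state MDP with discount $\gamma$ that contains $\mathcal S$ with an $\alpha$-equivalent boundary, whatever its stochasticity.*

The proof is in appendix D. Neither $F$ nor $K$ depends on $\gamma$ here. For $\gamma$ close to 1, it is therefore NP-hard to tell a subproblem that nearly attains our bound from one that is nearly lossless in every such task. Unless $\mathrm{NP}=\mathrm{coNP}$, the nearly lossless subproblems do not even all have short, efficiently checkable proofs of the guarantee $F+\delta$. Taking $u$ close to 1 gives the same statements with $\alpha\beta$ in place of $F$.

A loss of order $1-\gamma$ in case 2 is the natural scale. If reuse is $(1-\eta)$-optimal in every such task, then the worst-case Bellman error is at most $\eta$, as one sees by giving the exits fixed values. When $\eta$ is much smaller than $(1-\alpha)(1-\gamma)$, theorem 2 applies with $u$ near 0 and certifies nearly $\alpha$.

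## 6 Related Work

The closest work is that of Bowling and Veloso [1999]. The model and the stochasticity parameter are theirs, and so is the idea of analyzing the exit of highest optimal value, which our proof of theorem 2 retains. Their evidence for tightness was empirical. The new step in our proof is a comparison function that accounts for Bellman error and setbacks together.

Hauskrecht *et al.* [1998] obtain guarantees for all tasks by storing a policy for each point of a grid of exit values. Parr [1998] computes the worst-case Bellman error of a policy cache over a box of exit values in polynomial time. Our sensitivity is a normalized version of this quantity for one policy. Parr notes that his test is sufficient and leaves its necessity open. Theorem 4 limits every polynomial-time replacement for it. Watanabe *et al.* [2024] summarize the components of an MDP by approximate Pareto curves, while theorem 3 applies to summaries of any form.

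Worst-case loss over unknown rewards has also been studied as minimax regret [Regan and Boutilier, 2009]. Xu and Mannor [2009] showed that finding a minimax regret policy is NP-hard. Kasperski and Zieliński [2026] give constant-factor inapproximability results for several minimax regret problems with interval costs. Those results concern the choice of a solution. Ours concern the guarantee for a given solution, and they meet an explicit bound.

Theorem 4 is a statement of approximation resistance, in the spirit of Håstad [2001]. Its proof uses the long code of Bellare *et al.* [1998] with a standard decoding argument. Theorem 3(b) rests on the subset query lower bound of Abboud *et al.* [2017], and uses the standard splitting argument by which they pass from batch problems to data structures.

## 7 Conclusion

We combined the boundary value and Bellman error bounds into one bound, and showed that it is tight for every type with positive sensitivity. The same value $F$ is the limit for summaries of subexponential size and, under SETH, for truly sublinear checks after polynomial preprocessing. For discount factors near one, it is also the limit for polynomial-time certification in advance, unless $\mathrm P=\mathrm{NP}$.

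These are worst-case results. The hard subproblems have many exits and are not grid worlds. We have not determined how much geometric structure is needed to escape the lower bounds, and we have not treated goal sets smaller than the boundary.

## A Proof of Theorem 2

Write $V=V_{\mathcal S}$, $D=V^*-V\ge0$ and $\hat D=\max_sD(s)$. Let $E_s$ denote expectation over the successor of $s$ under $\pi^*$. We begin with a fact that is also used in appendix D.

**Lemma 2** *For $r\le1$ and $s\notin S'$ we have $(rV^*-V)(s)\le\gamma E_s(rV^*-V)$. Hence a positive maximum of $rV^*-V$ can be attained only in $S'$.*

*Proof.* Let $R\ge0$ be the expected reward of $\pi^*$ at $s$. Then $V^*(s)=R+\gamma E_sV^*$. Since $\pi^*_{\mathcal S}$ is unconstrained at $s$, we have $V(s)\ge R+\gamma E_sV$. Subtract, and use $(r-1)R\le0$. $\diamond$

*Proof of the theorem.* On $B$, the function $V$ is $M$ times a vector in $[\alpha,1]^B$. For $s\in S'$, the definition of sensitivity gives
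$$\gamma E_sV=x_{s,\pi^*(s)}\cdot V|_B\le V(s)+\epsilon M.$$
No reward is earned from $S'$, so
$$D(s)\le\epsilon M+\gamma E_sD\quad(s\in S'),\qquad D(s)\le\gamma E_sD\quad(s\notin S').\tag{4}$$
Hence $\hat D\le J$, where $J=\epsilon M/(1-\gamma)$. We may assume $\hat D>0$. Then $M>0$, and so $M^*=\max_{b\in B}V^*(b)$ is positive. For $s\in S'$,
$$V^*(s)\le|x_s|M^*,\qquad V(s)\ge\alpha M|x_s|\ge\frac{\alpha M}{M^*}V^*(s).\tag{5}$$

*A comparison function.* Put
$$\psi(s)=\min\{1,V^*(s)/M^*\},\qquad f(s)=(1-\psi(s))J+\psi(s)\,\tau\hat D.$$
Since $\tau\hat D\le J$, the function $f$ is nonincreasing in $V^*$ and is at least $\tau\hat D$. We claim that $D\le f$. Suppose instead that $D-f$ has a positive maximum $\Delta$, attained at $s$. There are two cases.

1. $s\in S'$. All successors of $s$ lie in $S'\cup B$, where $V^*\le M^*$. Thus $\psi(s)=\gamma E_s\psi$, and so $f(s)-\gamma E_sf=(1-\gamma)J=\epsilon M$. With (4) this gives $\Delta\le\gamma\Delta$, a contradiction.

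2. $s\notin S'$. Let $\rho_s\le\rho$ be the setback probability at $s$. A successor $s'$ that is not a setback is either a goal, where $D=0$, or satisfies $D(s')\le f(s')+\Delta\le f(s)+\Delta=D(s)$. So (4) gives
$$D(s)\le\gamma\rho_s\hat D+\gamma(1-\rho_s)D(s).$$
Therefore $D(s)\le\phi(\rho_s)\hat D\le\tau\hat D\le f(s)$, again a contradiction.

*The additive bound.* At an exit where $V^*=M^*$ we have $\psi=1$, so
$$M^*\le M+\tau\hat D.\tag{6}$$
By lemma 2, $\hat D$ is attained at some $e\in S'$. Let $p=\psi(e)$, so that $V^*(e)=pM^*$. From (5) and (6),
$$\hat D\le p(M^*-\alpha M)\le p(1-\alpha)M+p\tau\hat D.$$
We also have $\hat D\le f(e)=(1-p)J+p\tau\hat D$. Together these give
$$\hat D\le\min\left\{\frac{p(1-\alpha)M}{1-\tau p},\ \frac{(1-p)J}{1-\tau p}\right\}.$$
The first term increases with $p$. The second decreases, because $\tau<1$. They are equal at $p=u$, since $u/(1-u)=\gamma\lambda/(1-\gamma)$. Hence $\hat D\le LM$.

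*The multiplicative bound.* By (6),
$$\frac{M^*}{M}\le1+\tau L=\frac{1-\alpha\tau u}{1-\tau u}.$$
Now (5) gives $V\ge FV^*$ on $S'$, and lemma 2 extends this to every state. Tightness was shown in section 5.1. $\diamond$

## B Proof of Lemma 1

*Proof.* By (1), $u_0\bar\alpha\le u_0(\alpha+d)<u$. It follows that
$$0<h\le h^*\le\frac{\nu}{1-\tau'}\le d,\qquad h^*\le\frac{h}{1-\tau}.$$
In particular, all the transition probabilities are valid. The last condition in (1) gives
$$u_0(\alpha h+dh^*)\le u_0\alpha h+\alpha(1-u_0)h=\alpha h.\tag{7}$$

Under any stationary policy, the value of a good exit is $\nu$ plus $\tau'$ times the mean value of the menus. Under $\pi^*_{\mathcal S}$, each state in the room has $u_0$ times the mean value of the exits. The stated values solve these equations, so they are $V_{\mathcal S}$. Thus $M=h$ and the boundary is $\alpha$-equivalent.

(a) Assign the value $h^*$ to the good exits, $\alpha h$ to the other exits, and $uh^*$ to the menus. Assign to $w$ the mean exit value multiplied by $u_0$. The Bellman equations hold at the exits and at $w$.

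At a menu, waiting is worth at most $u_0(\alpha+d)h^*<uh^*$. A gamble is worth at most
$$\gamma\lambda h^*+\gamma(1-\lambda)uh^*=uh^*,$$
with equality exactly when it is supported on $Z$. So the assigned function is $V^*$.

An optimal gamble leads only to menus and good exits, so it has no setback. By (7), the value of $w$ is at most that of every exit, so $w$ has none either. The only setbacks are moves from a good exit to a menu, which have probability $\rho$.

(b) Let $v=V_{\mathcal S}|_B$. Every gamble has
$$\mu\cdot v\le h\big(\alpha+(1-\alpha)\alpha d\big)<(1+d)\alpha h\le(1+d)\bar v.$$
By (2), every gamble is strictly worse than waiting, so $V_{\mathcal S}=V^*$. All states in the room have the same value, which by (7) is at most $\alpha h$. The only setbacks are again the moves from a good exit to a menu. $\diamond$

## C Proof of Theorem 3

*Proof.* By continuity of $F$, after decreasing $\delta$ we may assume $\rho,\lambda<1$. Choose $d$ satisfying (1) so that the ratio in (3) is always below $F+\delta$.

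For a nonempty family $\mathcal F$ of nonempty subsets of $B$, let $\mathcal S(\mathcal F)$ be the room with one menu, whose gambles are the uniform distributions on the members of $\mathcal F$. Let the *query for $Z$* consist of the transitions of $\mathcal P(Z)$ outside the room, the values $V_{\mathcal S}$, and the number $\rho$. It does not depend on $\mathcal F$. By lemma 1, the certifier's answer to it is

- less than $F+\delta$ if some $Y\in\mathcal F$ is contained in $Z$;
- greater than $F+\delta$ if $|Y\cap Z|\le\alpha d|Y|$ for all $Y\in\mathcal F$.

(a) Let $Q'=\lceil2/(\alpha d)\rceil$ and $t=\lfloor k/Q'\rfloor$. Identify $tQ'$ of the exits with $[t]\times[Q']$. Take a maximal set of words in $[Q']^t$ in which any two words agree in at most $\alpha dt$ places.

By Hoeffding's inequality, a random word agrees with a given word in more than $\alpha dt$ places with probability at most $\exp(-\alpha^2d^2t/2)$. By maximality, every word agrees with some chosen word in more than $\alpha dt$ places. So the number of chosen words is $N\ge\exp(\alpha^2d^2t/2)$.

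Let $Z_1,\dots,Z_N\subset B$ be the graphs of these words. Each has size $t\le dk$. For any nonempty subfamily $\mathcal F$, the answer to the query for $Z_i$ reveals whether $Z_i\in\mathcal F$. Hence the $2^N-1$ rooms $\mathcal S(\mathcal F)$ have distinct summaries, and one summary has at least $N-1$ bits.

(b) We use the following result.

> [Abboud *et al.*, 2017, Theorem 1.3] *Let $\mathcal Y$ and $\mathcal Z$ be collections of $N$ subsets of $[m]$, where $m=N^{o(1)}$ and all members of $\mathcal Y$ have the same size. Under SETH, for every $\eta>0$, no $O(N^{2-\eta})$-time algorithm distinguishes the case where some $Y\in\mathcal Y$ is contained in some $Z\in\mathcal Z$ from the case where $|Y\cap Z|\le|Y|/2^{(\log N)^{1-o(1)}}$ for all pairs.*

Given such an instance, discard any empty members of $\mathcal Z$, and pad $[m]$ to a set $B$ of $Qm$ exits. Then $|Z|\le d|B|$ for all $Z\in\mathcal Z$.

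Suppose the certifier preprocesses in time $O(\text{size}^{g})$, with $g\ge1$, and meets the stated query time. Split $\mathcal Y$ into $O(N/n)$ groups of at most $n=\lceil N^{1/(2g)}\rceil$ sets. Preprocess the room of each group, and run the query for every $Z\in\mathcal Z$ on each summary. Stop any run that exceeds the time bound. The queries have length $N^{o(1)}$, so the total time is
$$\frac Nn\big(n^g+Nn^{1-\zeta}\big)N^{o(1)}\le N^{3/2+o(1)}+N^{2-\zeta/(2g)+o(1)}.$$

In the first case of the cited theorem, some run returns less than $F+\delta$. In the second case, for large $N$, every run returns more than $F+\delta$. This distinguishes the cases and contradicts SETH. $\diamond$

## D Proof of Theorem 4

We first construct the menus. Write $y_+=\max\{y,0\}$.

**Lemma 3** *For every integer $Q\ge2$ and every $\theta\in(0,1)$, there is a polynomial-time map from formulas to a set $B$ and a list of menus with the following properties.*

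- *If the formula is satisfiable, there is a set $Z$ of $|B|/Q$ exits such that every menu has a gamble supported on $Z$.*
- *If it is unsatisfiable, then for every $v\in[0,1]^B$ the mean over menus $C$ of $\max_{\mu\in C}(\mu\cdot v-\bar v)_+$ is at most $3\theta$.*

*Proof.* We use the hardness of Label Cover [Arora *et al.*, 1998; Raz, 1998], in its regular form [Feige, 1998].

> *For every $\xi>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map from formulas to biregular bipartite graphs with a function $p_e:\Sigma\to\Sigma'$ on each edge. Labels $a_i\in\Sigma$ on the left and $b_j\in\Sigma'$ on the right satisfy the edge $e=(i,j)$ if $p_e(a_i)=b_j$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\xi$ of the edges.*

Take $\xi=\theta^3/Q$ and $t=\lceil\theta^{-2}\rceil$. The exits are the pairs $(j,y)$, where $j$ is a right vertex and $y\in[Q]^{\Sigma'}$.

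For a left vertex $i$ and a label $a$, define a distribution $\mu_{i,a}$ as follows. Choose a uniform edge $e=(i,j)$ at $i$, and then a uniform exit $(j,y)$ subject to $y_{p_e(a)}=1$.

There is one menu for each $t$-tuple $(i_1,\dots,i_t)$ of left vertices. Its gambles are the distributions $\frac1t\sum_l\mu_{i_l,a_l}$ for $(a_1,\dots,a_t)\in\Sigma^t$. The construction has polynomial size.

If some labeling satisfies every edge, then $Z=\{(j,y):y_{b_j}=1\}$ has the required property.

Now suppose the formula is unsatisfiable, and fix $v$. Let $v_j$ be the mean of $v(j,\cdot)$, and put
$$c_{j,b}=E_y[v(j,y)\mid y_b=1]-v_j=E_y\big[v(j,y)\,(Q\,\mathbf 1[y_b=1]-1)\big].$$
The functions $Q\,\mathbf 1[y_b=1]-1$ are orthogonal and have squared norm $Q-1$. Bessel's inequality gives $\sum_bc_{j,b}^2\le Q$. So the list $\Lambda_j=\{b:c_{j,b}>\theta\}$ has at most $Q/\theta^2$ members.

For each left vertex $i$, define the following averages over the edges $e=(i,j)$ at $i$:
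$$z_i=E_e\,v_j,\qquad \Gamma_i=\max_aE_e\,(c_{j,p_e(a)})_+.$$
Then $\mu_{i,a}\cdot v\le z_i+\Gamma_i$ for every $a$.

Label each $i$ with a maximizer $a_i$ in the definition of $\Gamma_i$. Label each $j$ with a uniformly random member of $\Lambda_j$, or arbitrarily if that list is empty. An edge with $p_e(a_i)\in\Lambda_j$ is satisfied with probability at least $\theta^2/Q$. The fraction of such edges is therefore at most $\xi Q/\theta^2=\theta$. On these edges $c_{j,p_e(a_i)}\le1$, and on the others it is at most $\theta$. Hence the mean of $\Gamma_i$ is at most $2\theta$.

By biregularity, the mean of $z_i\in[0,1]$ is $\bar v$. For the menu $C$ of $(i_1,\dots,i_t)$,
$$\max_{\mu\in C}(\mu\cdot v-\bar v)_+\le\frac1t\sum_l\Gamma_{i_l}+\Big|\frac1t\sum_lz_{i_l}-\bar v\Big|.$$
In a uniformly random menu the $i_l$ are independent. The mean of the right side is thus at most $2\theta+t^{-1/2}\le3\theta$. $\diamond$

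*Proof of the theorem.* Choose $d=1/Q$ so that (1) holds at $\gamma=\gamma_0$ and the ratio in (3) is always below $F+\delta$. With $\tau$ fixed, $\rho=(1-\gamma)\tau/(\gamma(1-\tau))$ does not increase with $\gamma$. So the same $d$ works for every $\gamma\ge\gamma_0$. Apply lemma 3 with $\theta=\alpha d/3$, and let $\mathcal S$ be the resulting menu room. Its transition probabilities are rationals computable in polynomial time.

If the formula is satisfiable, lemma 1(a) and (3) show that $\mathcal P(Z)$ satisfies statement 1.

Suppose it is unsatisfiable. We first bound the loss in one passage through the room. Fix $v\in[\alpha,1]^B$, and for each menu put
$$g_C=\max_{\mu\in C}(\mu\cdot v-\bar v)_+,\qquad X_C=\max_\pi x^\pi_C\cdot v-u_0\bar v\ge0.$$
Let $\bar g$ and $\bar X$ be their means over the menus. Lemma 3 gives $\bar g\le\alpha d\le d\bar v$. The Bellman equation in the room, together with (2), gives
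$$X_C\le(\gamma\lambda g_C+\kappa)_+,\qquad\text{where }\kappa=\gamma(1-\lambda)\bar X-\gamma\lambda d\bar v.$$
If $\kappa>0$, averaging gives $\bar X\le\gamma\lambda d\bar v+\kappa=\gamma(1-\lambda)\bar X$. Then $\bar X=0$ and $\kappa<0$, a contradiction. So $\kappa\le0$, and $X_C\le\gamma\lambda$ at every menu. There is no choice of action at $w$. Thus for every local policy $\pi$ and every $s\in S'$,
$$x_s^\pi\cdot v\le x_s\cdot v+\gamma\lambda.\tag{8}$$

Now place $\mathcal S$ in any goal state MDP with discount $\gamma$ where its boundary is $\alpha$-equivalent, and use the notation of appendix A. Every exit vector has mass at most $u_0$. For $s\in S'$, (8) gives
$$V^*(s)=x_s^{\pi^*}\cdot(V+D)|_B\le V(s)+\gamma\lambda M+u_0\hat D.$$
By lemma 2, it follows that $\hat D\le\gamma\lambda M/(1-u_0)$.

On $S'$ we have $V\ge\alpha uM$. Also $\gamma\lambda=u(1-\gamma)/(1-u)$. Finally $1-u\le2(1-u_0)$, because $d\le1-u_0$ by (1). Combining these, for $s\in S'$,
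$$D(s)\le\frac{1-\gamma}{\alpha(1-u)(1-u_0)}\,V(s)\le K(1-\gamma)\,V^*(s).$$
So $V\ge(1-K(1-\gamma))V^*$ on $S'$, and lemma 2 extends this to every state. $\diamond$
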